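# Limits of Optimal Online Control of Current-Limited Converters under a Varying Grid Voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A current-limited converter connected to an infinite bus has a convex feasible output region. Streitmatter, Joswig-Jones and Zhang used this fact to design an online controller that converges to an optimal operating point when the grid voltage is fixed. It is natural to ask whether convexity also permits near-optimal operation while conditions keep changing.

In this paper, we answer that question for deterministic controllers in the same quasi-static model. The converter starts at zero current and must meet $T$ successive convex output targets, of which it sees $H$ at a time. We compare the total movement of its current with the least movement possible in hindsight. For a constant grid voltage, the best worst-case ratio is at most an absolute constant on every grid. If the voltage magnitude can vary over any interval, however short, the ratio is $\Theta(\min\{T^{1/3},(T/H)^{1/2}\})$ above an explicit grid-strength threshold and $\Theta((T/H)^{2/3})$ below it. Under mild conditions, the first lower bound already holds for keeping the terminal voltage in one fixed band while the grid phasor varies.

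## I. Introduction

Converter-based resources are expected to provide power and voltage services without exceeding their current ratings. Streitmatter, Joswig-Jones and Zhang [1], [2] showed that these demands have a convex structure. Active power, reactive power and squared voltage are quadratic in the current, yet any two of them range over a convex set. In [1], this leads to a projected gradient controller that converges to the optimum of a smooth convex output cost.

That guarantee treats the grid voltage as fixed, and disturbances are handled by assuming timescale separation. The same paper gives a reason to want more. A converter should not react fully to every disturbance, since its current is hard to change quickly and the grid may soon recover. A natural stronger guarantee would be that the converter meets its targets with not much more control action than was needed in hindsight.

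Such guarantees exist when the admissible actions form convex sets [3]–[6]. For a converter, however, convexity holds in output coordinates, and the grid voltage changes those coordinates. In this paper, we determine how much of the guarantee survives for a single converter under deterministic control. A constant factor is achievable against arbitrary changes of target at a fixed grid voltage. No constant factor is achievable once the grid voltage can also vary, unless the forecast covers a fixed fraction of the whole horizon. Except at one threshold value of grid strength, our upper and lower bounds match in both the horizon and the forecast length.

The paper is organized as follows. Section II gives the model and the main result. Section III describes the geometry of the admissible currents. Section IV proves the lower bounds, and Section V constructs controllers that match them. Section VI evaluates the bounds on the test system of [1], and Section VII concludes.

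## II. Model and Problem Formulation

### A. Converter Model

We use the model of [1] in per unit and identify $\mathrm{dq}$ vectors with complex numbers. The converter injects a current $I$ through an impedance $Z=R+jX\ne0$ into a grid with voltage $E\neq0$, so that
$$V=E+ZI,\qquad P+jQ=V\bar I .$$
The safe set is $\mathcal I=\{I:|I|\le r\}$. Let $F_E(I)\in\mathbb R^2$ be one of the pairs $(P,Q)$, $(P,|V|^2)$ or $(Q,|V|^2)$. We assume $X\ne0$ for the second pair and $R\ne0$ for the third, which makes the linear part of $F_E$ invertible. Grid strength enters through the quantity
$$
d(E)=\frac{|E|}{2|Z|},\qquad \frac{|E||X|}{|Z|^2},\qquad \frac{|E||R|}{|Z|^2} \tag{1}
$$
for the three pairs, respectively. It is the smallest current magnitude at which the Jacobian of $F_E$ is singular.

### B. Online Control Problem

Sample $t=1,\dots,T$ consists of a grid voltage $E_t$ and a closed convex target $\mathcal T_t\subset\mathbb R^2$. Setpoints, power limits and voltage bands are examples of targets. The *admissible set*
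$$K_t=\{I\in\mathcal I: F_{E_t}(I)\in\mathcal T_t\}$$
is assumed nonempty.

A *controller with preview* $H$, where $1\le H\le T$, knows the model parameters and $T$ and starts from $I_0=0$. It chooses $I_t\in K_t$ as a deterministic function of the samples up to $t+H-1$. Thus $H=1$ means exact measurements and no forecast. Its cost is the *movement*
$$\sum_{t=1}^T|I_t-I_{t-1}|.$$
Let OPT be the least movement of an admissible trajectory from $0$. The *competitive ratio* $\mathrm{CR}(T,H)$ is the infimum of the numbers $c$ such that some controller has movement at most $c\cdot\mathrm{OPT}$ on every sequence. Our main result is the following.

**Theorem 1.** *(a) If $E_t$ is constant, then $\mathrm{CR}(T,H)$ is at most an absolute constant, independent of $T,H,E,Z$ and $r$.*

*Now let $E_t$ be any phasor with $E_-\le|E_t|\le E_+$, where $0<E_-<E_+$.*

*(b) If $d(E_-)>r$, then $\mathrm{CR}(T,H)=\Theta\big(\min\{T^{1/3},(T/H)^{1/2}\}\big)$.*

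*(c) If $d(E_-)<r$, then $\mathrm{CR}(T,H)=\Theta\big((T/H)^{2/3}\big)$.*

*The constants in (b) and (c) depend on $Z,r,E_\pm$ and the output pair, but not on $T$ or $H$. The lower bounds use only half-plane targets and grid voltages of constant phase.*

In case (b), a perfect forecast of up to $T^{1/3}$ samples does not improve the order of the ratio. The upper bound in (c) holds for arbitrary compact sets $K_t$, so in that case output convexity gives no improvement in order.

### C. Relation to set chasing

Friedman and Linial [3] introduced convex body chasing and proved a finite ratio in the plane. Higher dimensions were settled in [4]–[6]. The only external result our proofs use is the planar case of Sellke's theorem [5, Theorem 1.1]: *for nonempty compact convex sets in the Euclidean plane, revealed one at a time, there is a deterministic online selection whose movement is at most twice the offline optimum from the same starting point.*

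Nonconvexity is known to make chasing harder. Task systems on $n$ states have deterministic ratio $2n-1$ [7], and two servers cannot competitively chase convex sets in the plane [8]. Our lower bounds use the method of [7], which penalizes the controller's present position and averages over offline strategies. Padding a sequence to defeat forecasts appears in [9]. The positive results of [9] require costs that grow away from a single minimizer, which excludes bands.

Hidden convexity has been studied for regret, without movement costs [10]. In voltage control, convex body chasing has been used to select estimates of a linearized network model [11]. To our knowledge, neither the rates in Theorem 1 nor the uniform bound in part (a) was previously known.

## III. Geometry of the Admissible Sets

Fix $E$. As in [1, Sec. IV-B], we can write $F_E(I)=F_E(0)+M(I+c|I|^2)$, with $M$ an invertible real matrix and $c\ne0$. For real $E>0$, matching coefficients gives
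$$
Ec=(R,-X),\qquad \Big(R,\frac{R^2-X^2}{2X}\Big),\qquad \Big(\frac{R^2-X^2}{2R},-X\Big)
$$
for the three pairs. Rotating $E$ rotates $c$. In each case $d=1/(2|c|)$ agrees with (1).

Put $\hat c=c/|c|$ and use the Cartesian coordinates $y=\langle j\hat c,I\rangle$ and $h=d+\langle\hat c,I\rangle$. Then
$$I+c|I|^2=y\,j\hat c+\frac{y^2+h^2-d^2}{2d}\,\hat c .$$
Hence $F_E$ is an invertible affine function of $(y,\,y^2+h^2)$. We call $h=0$ the *fold line* and write $\Pi=\{h\ge0\}$. Three facts follow.

- **(F1)** The map $F_E$ is injective on $\Pi$ and invariant under reflection in the fold line.
- **(F2)** The fold line has distance $d(E)$ from the origin. It moves parallel to itself when $|E|$ changes at constant phase.
- **(F3)** A closed disc centered on the fold line is the preimage of a half-plane of outputs. So is the complement of an open disc centered there.

Given points $x_i=(y_i,h_i)\in\Pi$ and convex weights $\lambda_i$, let $\bar x=(\bar y,\bar h)=\sum\lambda_ix_i$ and $\sigma^2=\sum\lambda_i|x_i-\bar x|^2$. Define their *mixture* by
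$$\operatorname{mix}(x_i)=\Big(\bar y,\sqrt{\bar h^2+\sigma^2}\Big). \tag{2}$$

**Lemma 1.** *Mixing averages the outputs: $F_E(\operatorname{mix}(x_i))=\sum\lambda_iF_E(x_i)$. For two families with the same weights,*
$$|\operatorname{mix}(x_i)-\operatorname{mix}(x_i')|^2\le\sum\lambda_i|x_i-x_i'|^2. \tag{3}$$
*Consequently $K\cap\Pi$ is closed under mixing if $K$ is an admissible set for $E$ or a closed disc centered in $\Pi$.*

*Proof.* By (2), mixing averages both $y$ and $y^2+h^2$, which gives the first claim. The $h$-coordinate of the mixture is the $\lambda$-weighted Euclidean norm of $(h_i,\,y_i-\bar y)_i$. By the reverse triangle inequality, the squared difference of the two $h$-coordinates is at most $\sum\lambda_i|x_i-x_i'|^2-(\bar y-\bar y')^2$. This is (3).

Taking every $x_i'$ to be the center of a disc proves the claim for discs, including $\mathcal I$. Convexity of the target then proves it for admissible sets. ∎

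If $(y,h)$ is read as a mean and a standard deviation, (3) is the familiar convexity of the squared Gelbrich distance [12] in the first two moments. Here it lets us mix whole trajectories, provided that $E$ is constant. When $E$ varies, we rely instead on each admissible set being nearly convex at small scales.

**Lemma 2.** *Let $K$ be an admissible set for a voltage with $d(E)\ge r+\delta$, where $\delta>0$.*

*(a) If $B$ is a disc of radius $s$, every point of $\operatorname{conv}(K\cap B)$ is within $s^2/(2\delta)$ of $K$.*

*(b) For each $z\notin K$ there is a unit vector $u$ such that $\langle u,x-z\rangle\ge-|x-z|^2/(2\delta)$ for all $x\in K$.*

*Proof.* Note that $h\ge\delta$ on $\mathcal I$. For (a), the mixture of points of $K\cap B$ lies in $K$. By (2), it is within $\sigma^2/(2\bar h)\le s^2/(2\delta)$ of their average.

For (b), take $u=-z/|z|$ if $|z|>r$. Otherwise, separate $F_E(z)$ from the target. This gives a nonzero function $q=\alpha(y^2+h^2)+\beta y$ with
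$$0\le q(x)-q(z)=\langle\nabla q(z),x-z\rangle+\alpha|x-z|^2\qquad(x\in K).$$
The gradient is nonzero and has norm at least $2|\alpha|\delta$. Let $u$ be its direction. ∎

## IV. Lower Bounds

### A. A Moving Obstacle

At one grid voltage, a target can confine the current to a large disc. At another, a target can exclude a smaller disc that protrudes slightly from the first. Alternating the two samples forces movement near the protrusion, but not elsewhere on the large circle. The adversary places this obstacle wherever the controller happens to be.

Let $\Gamma$ be a closed disc with center $o$ and radius $\varrho=|o|>r$. Use polar coordinates about $o$, with the zero current at angle $0$. Let $p(\psi)$ be the point of $\partial\Gamma$ at angle $\psi$. The angles of safe currents have magnitude at most $\arcsin(r/\varrho)$.

**Lemma 3.** *Let $n\ge1$ be an integer, $\varphi=r/(2n\varrho)$ and $a_0>0$. Suppose that samples with the following admissible sets are available.*

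1. *A set $K$ with $\mathcal I\cap\partial\Gamma\subset K\subset\Gamma$.*
2. *For each $|\theta|\le\arcsin(r/\varrho)$, a set $K_\theta$ that misses an open disc $\Delta_\theta$ and contains $(\mathcal I\cap\partial\Gamma)\setminus\Delta_\theta$. The center $o_\theta$ of this disc has polar coordinates $(a,\theta)$ for some $a\in[a_0,\varrho/3]$, and its boundary passes through $p(\theta\pm\varphi)$.*

*If $T\ge n^2H+8n^3\varrho^2/(a_0r)$, then every controller has movement at least $(1-r/\varrho)\,nr/6$ on some sequence of these samples with $\mathrm{OPT}\le3r$.*

*Proof.* The radius $b$ of $\Delta_\theta$ satisfies $b^2=\varrho^2+a^2-2a\varrho\cos\varphi\le\varrho^2$. Let $x\in\Gamma$ lie in the sector of angles within $\varphi/2$ of $\theta$. Distance to $o_\theta$ is convex along each radius of $\Gamma$, and it is largest at the outer end because $a\le\varrho/3$. Therefore
$$b^2-|x-o_\theta|^2\ge2a\varrho\big(\cos(\varphi/2)-\cos\varphi\big)\ge2a\varrho\varphi^2/3 .$$
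Dividing by $b+|x-o_\theta|\le2\varrho$ gives
$$b-|x-o_\theta|\ge g:=a_0\varphi^2/3. \tag{4}$$

Put $m=\lceil\varrho/(a_0\varphi)\rceil\le4n\varrho^2/(a_0r)$. The sequence has $n^2$ rounds and is then padded with $K$. A round that follows sample $\tau$ consists of $H$ copies of $K$ and then $m$ copies of the pair $(K_\theta,K)$, where $\theta$ is the angle of $I_\tau$. This is well defined, because $I_\tau$ is chosen before the controller sees the first $K_\theta$ of the round.

If the controller leaves the sector during the round, it moves at least $(\varrho-r)\sin(\varphi/2)\ge(\varrho-r)\varphi/3$. Otherwise, by (4), each of the $m$ transitions from $K$ to $K_\theta$ costs at least $g$, and $mg\ge\varrho\varphi/3$. Summing over the rounds gives the claimed movement.

For $k=1,\dots,n$, consider the offline strategy that rests at $p(2k\varphi)$. This point is safe, since its distance from $0$ is at most $2n\varphi\varrho=r$. In a round with $|2k\varphi-\theta|<\varphi$, the strategy moves to $p(2(k-1)\varphi)\notin\Delta_\theta$ and returns at the last sample of the round. The detour costs at most $4\varrho\varphi$. Each round disturbs at most one strategy, so some strategy is disturbed at most $n$ times. Thus $\mathrm{OPT}\le r+4n\varrho\varphi=3r$. ∎

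### B. Proof of the Lower Bounds in Theorem 1

Since $\mathrm{CR}\ge1$, we may assume that the claimed rates are large.

*Case (b).* Let $o$ be the point of the fold line of $E_+$ nearest to the origin, so that $\varrho=d(E_+)>r$. By (F3), the set $K=\mathcal I\cap\Gamma$ is available. Choose a real $E'\in[E_-,E_+)$ for which $a_0=\varrho-d(E')$ is at most $\frac13\sqrt{\varrho^2-r^2}$.

By (F2), the ray at angle $\theta$ meets the fold line of $E'$ at distance $a=a_0/\cos\theta\in[a_0,\varrho/3]$ from $o$. By (F3), the set $K_\theta=\mathcal I\setminus\Delta_\theta$ is available at voltage $E'$. Lemma 3 now applies with $n$ of order $\min\{T^{1/3},(T/H)^{1/2}\}$. Only two grid voltages were used.

*Case (c).* Choose a real $E'\in(E_-,E_+)$ with $d(E')<r$. Take a closed disc $A\subset\mathcal I$ of radius $L>0$ centered on its fold line. By (F2), we can make $L$ so small that every point of $A$ lies on the fold line of some real voltage in $[E_-,E_+]$. Let $n\ge2$ and $w=L/(2n)$.

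Present $A$ once, and then present $n^3$ rounds. A round that follows sample $\tau$ consists of $H$ copies of $A$, the set $\{I\in\mathcal I:|I-I_\tau|\ge w\}$, and $A$ again. All these sets are available by (F3), because $I_\tau\in A$. The controller moves at least $w$ per round, and so at least $n^2L/2$ in total.

Place $n^2$ offline strategies on an $n\times n$ grid of spacing $2w$ inside $A$. Each round disturbs at most one, which steps to a neighboring grid point and back. Some strategy is disturbed at most $n$ times, so $\mathrm{OPT}\le r+4nw\le3r$. The construction uses $1+n^3(H+2)$ samples and can be padded with $A$. We may therefore take $n$ of order $(T/H)^{1/3}$. ∎

### C. A Fixed Voltage Band

The obstacle also arises when the target never changes.

**Theorem 2.** *Let the target at every sample be $V_{\min}\le|V|\le V_{\max}$, where $\frac34V_{\max}\le V_{\min}<V_{\max}$ and $0<|Z|r\le V_{\max}/2$. Let the integer $n\ge1$ satisfy*
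$$n^2H+8\Lambda n^3\le T,\qquad \Lambda=\frac{V_{\max}^2}{(V_{\max}-V_{\min})|Z|r}.$$
*For every controller there is a sequence of grid phasors with*
$$|E_t-V_{\max}|\le V_{\max}-V_{\min}+\frac{|Z|r}{2n}$$
*on which the controller moves at least $nr/12$, while $\mathrm{OPT}\le3r$.*

*Proof.* Put $\varrho=V_{\max}/|Z|\ge2r$, $b=V_{\min}/|Z|$ and $a_0=\varrho-b$. The band is the annulus of currents with center $-E/Z$ and radii $b$ and $\varrho$. The voltage $E=V_{\max}$ gives the set $K$ of Lemma 3.

The function $\varrho^2+a^2-2a\varrho\cos\varphi$ is at least $b^2$ at $a=a_0$. At $a=\varrho/3$ it is below $\varrho^2/2<b^2$, because $\varphi\le1/4$. Choose $a$ between these values so that it equals $b^2$. The triangle inequality gives $b\le\varrho-a+\varrho\varphi$, so $a\le a_0+r/(2n)$.

The voltage $E=-Zo_\theta$ satisfies $|E-V_{\max}|=a|Z|$, and the hole of its annulus is $\Delta_\theta$. For $p(\psi)\in\mathcal I$ we have $|\psi-\theta|\le\pi/3$. Hence $|p(\psi)-o_\theta|^2\le\varrho^2+a^2-a\varrho\le\varrho^2$, and the upper voltage limit holds at $p(\psi)$. This gives $K_\theta$, and Lemma 3 completes the proof. ∎

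The controller of [1] works with smooth convex costs rather than hard targets. Softening the band in this way still leaves an unbounded ratio.

**Corollary 1.** *Keep the band and the impedance of Theorem 2, but require only $I_t\in\mathcal I$. For a fixed $\lambda>0$, charge both the controller and the offline optimum*
$$\sum_t\Big(\operatorname{dist}\big(|V_t|^2,[V_{\min}^2,V_{\max}^2]\big)^2+\lambda|I_t-I_{t-1}|\Big).$$
*Then every deterministic controller, including that of [1] with any step size, has worst-case ratio $\Omega(\min\{T^{1/5},(T/H)^{1/2}\})$.*

*Proof.* Use the same rounds with $m=n^3$, for a total of $n^2H+2n^5$ samples. The offline cost is at most $3\lambda r$. Leaving the sector in a round costs $\Omega(1/n)$.

Otherwise, let $x,x'$ be the currents at a transition from $K$ to $K_\theta$. Put $e=\operatorname{dist}(x,\Gamma)$ and $e'=(b-|x'-o_\theta|)_+$. Applying (4) to the projection of $x$ onto $\Gamma$ gives $e+e'+|x-x'|\ge g$. The two penalties are at least $(V_{\min}|Z|e)^2$ and $(V_{\min}|Z|e')^2$. Each transition thus costs $\Omega(g^2)=\Omega(n^{-4})$, and the round again costs $\Omega(1/n)$. The total is $\Omega(n)$. ∎

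## V. Dynamic Controllers

### A. Constant Grid Voltage: Proof of Theorem 1(a)

Applying [5] directly to the outputs does not give a uniform bound, because $F_E^{-1}$ is not Lipschitz near the fold line. We apply it only in regions separated from that line, and Lemma 1 shows that this suffices. As in [4], each phase shows either that nearby trajectories have moved or that the slow ones have been localized.

The map $(y,h)\mapsto(y,|h|)$ preserves outputs, fixes the zero current and does not increase distances. We may therefore replace $K_t$ by $K_t\cap\Pi$ without changing OPT.

Stay at $0$ until the first $t$ with $0\notin K_t$. Then start a phase with center $z=0$ and scale $s=\operatorname{dist}(0,K_t)$. A phase with center $z=(y_z,h_z)$ and scale $s$ uses
$$G=\{x:|x-z|\le32s,\ h\ge s\},\qquad \Phi(x)=\Big(y-y_z,\ \frac{(y-y_z)^2+h^2}{2h_0}\Big),$$
where $h_0=h_z+s$.

By (2) and Lemma 1, both $G$ and $K_t\cap G$ are closed under mixing, so their images under $\Phi$ are convex. On $G$ we have $|y-y_z|/h_0\le32$ and $1/34\le h/h_0\le32$. The Jacobian of $\Phi$ and its inverse are thus bounded by absolute constants. Since $G$ and $\Phi(G)$ are convex, $\Phi$ is bi-Lipschitz on $G$ with absolute constants.

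A phase that starts at $t_0$ continues through sample $t$ as long as some admissible trajectory on $[t_0,t]$ stays in $G$ and has movement at most $2s$. We serve these samples by running [5] on the sets $\Phi(K_t\cap G)$, from any point of $\Phi(G)$. The total cost is $O(s)$.

Let $t_1$ be the first sample at which the condition fails. Call an admissible trajectory on $[t_0,t_1]$ *slow* if its movement is at most $s$. There are two cases.

- **(A)** No slow trajectory ends within $24s$ of $z$. We double $s$ and start the next phase at $t_1$.
- **(B)** Some slow trajectory ends at a point $z'$ within $24s$ of $z$. We serve $t_1$ at $z'$, make $z'$ the center, halve $s$, and start the next phase at $t_1+1$.

Case (A) can recur only finitely often at one sample, since $K_{t_1}$ is nonempty. Each phase costs $O(s)$, including the trip from its center to the next center.

We claim that in case (B) every slow trajectory ends within $6s$ of $z'$. Suppose that one ends farther away. Mix it sample by sample, with weight $\lambda$, into the slow trajectory that ends at $z'$. By Lemma 1, the result $x^\lambda$ is admissible and has movement at most $2s$. By continuity, for some $\lambda$ it ends at a point $p$ with $|p-z'|=6s$.

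By (F1), the endpoint of $x^{\lambda/2}$ is the equal-weight mixture of $z'$ and $p$. It lies within $6s$ of $z'$, and it has $h\ge3s$ by (2). Hence all of $x^{\lambda/2}$ lies in $G$. This contradicts the definition of $t_1$ and proves the claim.

Let $x^*$ be an optimal trajectory, and give each phase the potential
$$\Psi=s+\big(|x^*_{t_0}-z|-12s\big)_+ .$$
Let $\Psi'$ be the potential of the next phase, and let $\mu$ be the movement of $x^*$ between the two starting times.

- If $x^*$ is slow and (A) occurs, then $|x^*_{t_1}-z|>24s$, so $\Psi'-\Psi\le\mu-11s$.
- If $x^*$ is slow and (B) occurs, the claim gives $\Psi'\le s/2+\mu$.
- If $x^*$ is not slow, then $\mu>s$. The scale grows by at most $s$, the center moves at most $24s$, and the term $12s$ drops by at most $6s$. So $\Psi'-\Psi\le\mu+31s$.

In every case $s/2\le\Psi-\Psi'+33\mu$. The first potential is at most $2\,\mathrm{OPT}$, and the last phase has $s\le\Psi$. Summing over the phases gives $\sum s\le70\,\mathrm{OPT}$. ∎

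### B. Varying Grid Voltage

Split time into $N=\lceil T/H\rceil$ blocks of at most $H$ samples. The controller knows each block in full before serving it. Blocks are grouped into *epochs*, each with a resolution $w>0$.

A trajectory is *quiet* if it is admissible from the first sample of the epoch to the end of the current block and has movement at most $w$. Its first point is called an *anchor*. The set of anchors can only shrink during an epoch. A region is *cleared* once it contains no anchor.

The controller keeps a pointer $z\in\mathbb R^2$. Moving the pointer takes no time, and it need not be a safe current. We charge its travel as if the current followed it, which by the triangle inequality can only overestimate the cost. Two routines serve blocks.

**Probe$(z)$.** While $z$ belongs to every $K_t$ in the current block, serve the block at $z$. Otherwise, return.

**Hold$(z)$.** Let $B$ be the closed disc of radius $800w$ about $z$. Test whether some admissible trajectory in $B$, from the first sample of this call to the end of the current block, has movement at most $w$. If so, serve the block and repeat. Otherwise, return.

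When Hold returns, the disc of radius $799w$ about $z$ is cleared, since a quiet trajectory anchored there would pass the test. Hold can serve blocks in either of two modes. The costs below include leaving $z$ and returning to it.

- *Preview mode.* Follow a trajectory that passes the test. This costs $O(w)$ per block.
- *Convex mode,* for $d(E_t)\ge r+\delta$ and blocks of one sample. Run [5] from $z$ on the sets $\operatorname{conv}(K_t\cap B)$, and apply a point of $K_t$ nearest to its output. The offline optimum for these convex sets is at most $801w$. By Lemma 2(a), the cost is $O(w)$ per call plus $O(w^2/\delta)$ per sample.

Define the *work* of a procedure as its pointer travel plus $w$ times its number of Hold calls. A square of side $nw$ can be cleared with work $O(n^2w)$ by calling Hold in each of its $n^2$ cells. The next lemma reduces this to $O(nw)$ on strong grids, which improves the resulting ratio from $T^{1/2}$ to $T^{1/3}$. Its proof is in the Appendix.

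**Lemma 4.** *Suppose that $d(E_t)\ge r+\delta$ for all $t$. Any square of side $L\le\delta/128$ can be cleared by finitely many calls to Probe and Hold, with work $O(L+w)$.*

These routines are combined in Algorithm 1. There, $\mathrm{OPT}_{\rm now}$ denotes the offline optimum through the end of the current block.

> **Algorithm 1** (parameter: an integer $n\ge1$)
>
> 1. Stay at $0$ while $\mathrm{OPT}_{\rm now}=0$.
> 2. Start a *stage*. Set $\ell=2\,\mathrm{OPT}_{\rm now}$, $L_0=2\min\{\ell,r\}$ and $w=L_0/n$. Let $Q_0$ be the square of side $L_0$ centered at $0$.
> 3. Start an epoch and clear $Q_0$.
> 4. Serve the current block by an admissible trajectory in $Q_0$ with least movement within the block. End the epoch and go to step 3.
>
> Whenever a new block makes $\mathrm{OPT}_{\rm now}>\ell$, interrupt and go to step 2. Stop after sample $T$.

**Theorem 3.** *For arbitrary nonempty compact sets $K_t\subset\mathcal I$, Algorithm 1 with a suitable $n$ has ratio $O(N^{2/3})$. For admissible sets with $d(E_t)\ge r+\delta$ at every sample, where $\delta>0$, a suitable $n$ and mode give ratio*
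$$O\Big((1+r/\delta)^2\min\big\{1+(rT/\delta)^{1/3},\,N^{1/2}\big\}\Big).$$
*The implied constants are absolute.*

### C. Proof of Theorem 3

Fix a stage, and let $x^*$ be an optimal trajectory through its last block. Its movement is at most $\ell$, so it stays in $Q_0$. In particular, step 4 is feasible. In each completed epoch $Q_0$ is cleared, so $x^*$ moves more than $w$ during that epoch. The stage therefore has at most $1+n\ell/L_0$ epochs.

Comparing with $x^*$ block by block, step 4 costs at most $\ell$ in total, plus $O(L_0)$ per epoch. This is $O(n\ell)$.

For arbitrary sets, clear $Q_0$ cell by cell, with work $O(nL_0)$ per epoch, and use preview mode. The stage costs $O(n^2\ell+\ell N/n)$. We take $n=\lceil N^{1/3}\rceil$.

If $d(E_t)\ge r+\delta$, divide $Q_0$ into $k^2$ equal squares, where $k=\lceil128L_0/\delta\rceil=O(1+r/\delta)$. By Lemma 4, the work is $O(k^2L_0)$ per epoch. Since $w^2\le4\ell r/n^2$, the stage costs
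$$O\Big(k^2n\ell+\frac{\ell N}{n}\Big)\qquad\text{or}\qquad O\Big(k^2n\ell+\frac{\ell rT}{\delta n^2}\Big)$$
in preview mode or convex mode, respectively. We take $n=\lceil N^{1/2}\rceil$ or $n=\lceil(rT/\delta)^{1/3}\rceil$, whichever gives the smaller bound.

These estimates also cover interrupted routines and the return of the pointer to $0$. The value of $\ell$ at least doubles from stage to stage and never exceeds $2\,\mathrm{OPT}$. Hence $\sum\ell\le4\,\mathrm{OPT}$, and the theorem follows. ∎

The first bound of Theorem 3 is the upper bound in Theorem 1(c). The second, with $\delta=d(E_-)-r$, is the upper bound in Theorem 1(b). This completes the proof of Theorem 1.

## VI. Case Study

The single-converter test system of [1] has $r=1$ pu and, neglecting the small filter capacitor, $Z\approx0.036+j0.037$ pu. Its setpoint experiment has a constant grid voltage, which is the setting of Theorem 1(a). Its grid-voltage experiment lies in the regime of Theorem 1(b). By (1), that regime extends down to $E_-\approx0.10$ pu for $(P,Q)$ control and $0.07$ pu for $(P,|V|^2)$ control. On a weak connection with $|Z|=0.4$ pu, $(P,Q)$ control enters regime (c) as soon as the voltage can fall below $0.8$ pu.

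The bounds describe worst-case growth, and we have not optimized their constants. For the test system and a band of $0.95$ to $1.05$ pu, we have $\Lambda\approx214$. Theorem 2 then certifies a ratio above one only after about $10^8$ samples.

A fixed tolerance removes the growth on strong grids. Suppose that a safe current may miss $K_t$ by $\varepsilon$. In convex mode we can then apply the output of [5] itself, which lies in $\mathcal I$. By Lemma 2(a), it is within $\varepsilon$ of $K_t$ once $n\ge1600r/\sqrt{2\delta\varepsilon}$. The cost per sample disappears, and the ratio is $O\big((1+r/\delta)^2(1+r/\sqrt{\delta\varepsilon})\big)$ for every $T$.

## VII. Conclusion

In this paper, we determined how far output convexity supports deterministic online control of a current-limited converter, when cost is measured by current movement. It gives a constant competitive ratio on every grid while the grid voltage is fixed. When the voltage magnitude can vary, the best ratio without a forecast is of order $T^{1/3}$ on strong grids and $T^{2/3}$ on weak ones. Only a forecast proportional to the horizon restores a constant.

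We have not treated randomized controllers or the threshold case $d(E_-)=r$. Our controllers also solve offline subproblems, and we make no claim about their running time. Attaining the same rates with a small computation per sample is a question for future work.

## Appendix: Proof of Lemma 4

If $L\le64w$, one call to Hold at the center clears the square. Assume $L>64w$, and choose coordinates in which the square is $Q=[0,L]^2$. We describe a sweep, with work $O(L)$, that confines the first coordinates of the anchors in $Q$ to two intervals of length $L/8$. A recursion then finishes the proof.

At every call in the sweep, the pointer $z=(z_1,z_2)$ lies in $[0,L+w]^2$. For an anchor $a\in Q$, write $v=a-z$, so that $|v|+w\le2L$. When Probe$(z)$ returns, $z\notin K_t$ for some $t$ in the current block. Let $u$ be the vector that Lemma 2(b) gives for this set. Every anchor is within $w$ of $K_t$. Since $L\le\delta/128$, every anchor in $Q$ satisfies
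$$\langle u,v\rangle\ge-\frac{(|v|+w)^2}{2\delta}-w\ge-\frac{|v|}{128}-2w. \tag{5}$$

Suppose that $u_2\ge1/64$ and $v_2<0$. Then $\langle u,v\rangle\le|v_1|-|v_2|/64$, and (5) gives $|v_2|\le129|v_1|+256w$. Together with the symmetric case, this shows that
$$
\begin{aligned}
u_2\ge1/64&\ \Longrightarrow\ v_2\ge-256(|v_1|+w),\\
u_2\le-1/64&\ \Longrightarrow\ v_2\le256(|v_1|+w).
\end{aligned} \tag{6}
$$

The sweep starts at $z=(0,0)$ and maintains the invariant
$$v_2\ge-256(|v_1|+2w)\quad\text{for every anchor in }Q. \tag{7}$$
This holds trivially whenever $z_2=0$. The current *column* is $\{a\in Q:|a_1-z_1|\le w\}$. Each step calls Probe$(z)$ and then follows the first case that applies.

**Case 1: $z_2\ge L$ or $u_2\le-1/64$.** Every anchor in $Q$ has $v_2\le256(|v_1|+w)$, either trivially or by (6). By (7), all anchors in the column are then within $769w$ of $z$. Call Hold$(z)$, which clears the column, and advance.

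**Case 2: $u_2\ge1/64$.** Raise $z$ by $w$. By (6), the invariant is preserved.

**Case 3: $|u_2|<1/64$.** Here $|u_1|>0.99$, and (5) gives $u_1v_1\ge-3|v|/128-2w\ge-5L/64$. Therefore
$$\operatorname{sign}(u_1)\,(a_1-z_1)\ge-6L/64\quad\text{for every anchor }a\in Q. \tag{8}$$
Mark the column with the sign of $u_1$, and advance.

To *advance*, move the pointer to $(z_1+w,\max\{0,z_2-256w\})$. This preserves (7): either the new height is zero, or $v_2$ increases by $256w$ while $|v_1|$ changes by at most $w$. The sweep ends when $z_1>L$.

There are at most $L/w+1$ columns, with at most one Hold call each. The total descent of the pointer is at most $256(L+w)$, and its total ascent exceeds the descent by at most $L+w$. The sweep thus has finitely many steps and work $O(L)$.

Every anchor that remains in $Q$ lies in a marked column. Let $\xi_+$ be the value of $z_1$ at the last column marked $+$. An anchor in any column marked $+$ has $a_1\le\xi_++w$, and (8) at that last column gives $a_1\ge\xi_+-6L/64$. These anchors are therefore confined to an interval of length at most $7L/64<L/8$. The first column marked $-$ gives a second such interval for the others.

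Now repeat the sweep with the two coordinates exchanged. The anchors that remain in $Q$ lie in at most four subsquares of side $L/8$, which we clear recursively. Let $W(L)$ be the largest total work, starting and ending at the center of the square. Then $W(L)=w$ for $L\le64w$, and otherwise
$$W(L)\le C_0L+4W(L/8)$$
for an absolute constant $C_0\ge1$. By induction, $W(L)\le\max\{w,2C_0L\}$. ∎
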